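# THE LIMIT OF BIAS REDUCTION BY POSITIVE REWEIGHTING IN PARAMETRICALLY GUIDED LOCAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Martins-Filho, Mishra and Ullah (2008) reduce the bias of local linear regression by subtracting a parametric guide $g$ and reweighting the residuals by a power $g^\alpha$. We determine what this device can achieve when $g^\alpha$ is replaced by any positive multiplier, which may depend on the design and on the true regression $m$, but not on the errors. Suppose there is one regressor and $m-g$ is twice continuously differentiable with only simple interior zeros. Among multipliers that leave the variance asymptotically unchanged, the least integrated squared bias is given exactly by a sum of weighted Sobolev constants, one for each interval between consecutive zeros of $m-g$. This floor is positive whenever the guide has an intercept and a slope fitted by least squares. No such multiplier then improves on the rate $n^{-4/5}$, even if it changes the variance. For the leading bias term and a regular zero set, the obstruction survives with two regressors if there is a closed zero curve, and disappears with three or more.*

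**Keywords** Bias reduction; Lower bound; Lyapunov inequality; Parametric guide.

**JEL Classification** C14.

## 1. INTRODUCTION

A parametric model can help a kernel estimator even when the model is wrong. Hjort and Glad (1995) showed this for densities. In regression, Glad (1998) corrected a parametric guide multiplicatively, and Rahman and Ullah (2002) corrected it additively. Martins-Filho, Mishra and Ullah (2008), henceforth MMU, joined the two corrections through the identity

$$m=g+g^{\alpha}\,\frac{m-g}{g^{\alpha}}, \tag{1}$$

where $m$ is the regression function, $g$ is the guide, and the last ratio is estimated by a local linear (LL) fit. Every $\alpha$ gives the same asymptotic variance, so $\alpha$ can be chosen to reduce bias. MMU recommend a linear guide followed by such a choice, and they report large gains under severe misspecification.

The evidence on the size of these gains is mixed. Naito (2004) found the best member of a related one-parameter family of density estimators. Fan, Wu and Feng (2009) extended (1) to quasi-likelihood, and found in simulations that tuning the power added comparatively little. Lee et al. (2020) changed the way the guide is fitted. For a positive regression function, a nonparametrically estimated multiplier can reduce the order of the bias (Jones et al., 1995; Hengartner et al., 2009). One might therefore expect that replacing $g^\alpha$ in (1) by a flexible enough positive function $\rho$ would remove the leading bias.

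The main contribution of this article is to show that it cannot, and to compute exactly how much bias remains. Take one regressor, and suppose $u=m-g$ is $C^2$ with simple interior zeros. The answer is

$$F(u)=\sum_I F_I,\qquad F_I=\inf_{w\in H_0^1(I),\,w\ne0}\frac{\left(\int_I w'^2\right)^2}{\int_I w^4/u^2}, \tag{2}$$

where $I$ runs over the intervals between consecutive zeros of $u$. The mechanism is simple. Division by a positive function cannot move a zero, a function with two zeros must bend between them, and a least squares fit forces the zeros to exist.

For a fixed smooth multiplier the bound is a weighted Lyapunov inequality. The link between such inequalities and Sobolev constants is well known (Cañada et al., 2006; Timoshin, 2010), and we borrow it. Most of our work concerns multipliers that have no smoothness and change with the sample size, for which no bias expansion exists. We bound the Green function of the LL smoothing matrix with the sharp constant, and then use an argument of Birman–Schwinger type.

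General lower bounds for the bias–variance tradeoff (Low, 1995; Derumigny and Schmidt-Hieber, 2023) cover all estimators, but concern the worst bias over a smoothness class. They do not limit what a guide can gain at a given $m$. Our bounds cover only reweighted LL estimators, but they hold at each fixed $m$, even for a multiplier chosen with knowledge of $m$. We know of no earlier bound of this kind.

Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates the bound in examples, including one used by MMU. Section 5 concludes, and the proofs are in the Appendix.

## 2. THE CLASS OF ESTIMATORS

Let $\{(y_i,x_i)\}_{i\ge1}$ be independent and identically distributed, with

$$y_i=m(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\qquad V(\varepsilon_i\mid x_i)=\sigma^2(x_i).$$

The regressor has density $f$ on $[0,1]$, and $X=(x_1,\dots,x_n)$. A subscript $i$ on a function denotes its value at $x_i$. Let $W_{ij}$ be the weight of $y_j$ in the LL estimate at $x_i$, with kernel $K$ and bandwidth $h$.

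Let $g=m(\cdot\,;\theta_0)$ be the guide at the pseudo-true parameter, and put $u=m-g$. A *multiplier* is any vector $\rho\in(0,\infty)^n$. It defines the estimator

$$\tilde m_\rho(x_i)=g_i+\sum_{j=1}^n W_{ij}\frac{\rho_i}{\rho_j}(y_j-g_j). \tag{3}$$

Replacing $g$ in (3) by an estimate $\hat g$ gives $\hat m_\rho$. The infeasible and feasible estimators of MMU correspond to $\rho=g^\alpha$ and $\rho=\hat g^{\alpha}$. Except in Theorem 4, a multiplier may depend on $n$, $h$, $X$, $m$ and $\sigma^2$, but not on the errors.

We measure error by $\|a\|_n^2=n^{-1}\sum_i a_i^2/f_i$, the design-point version of $\int_0^1a^2$. The conditional bias of (3) is $b_i=\rho_i\sum_jW_{ij}u_j/\rho_j-u_i$. The integrated squared bias and variance are

$$\mathcal B_n(\rho)=\|b\|_n^2,\qquad \mathcal V_n(\rho)=\frac1n\sum_{i,j}\frac{W_{ij}^2\sigma_j^2}{f_i}\Big(\frac{\rho_i}{\rho_j}\Big)^2.$$

Let $V_n=\mathcal V_n(1)$ be the variance of the LL estimator. The excess variance of a multiplier is

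$$e_n(\rho)=\big(\mathcal V_n(\rho)/V_n-1\big)_+ .$$

## 3. ASYMPTOTIC PROPERTIES

### 3.1. The Estimator $\tilde m_\rho$

Fix $\eta\in(0,1/5)$. Bandwidths range over $H_n=[n^{-1+\eta},n^{-\eta}]$. We write

$$\sigma_K^2=\int t^2K(t)\,dt,\qquad \kappa=\tfrac12\sigma_K^2h^2,\qquad \nu=\int K^2\int_0^1\frac{\sigma^2}{f}.$$

**Assumption A1.** $f$ and $\sigma^2$ are continuous and positive on $[0,1]$.

**Assumption A2.** $K$ is a continuous symmetric density, positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,1]$.

**Assumption A3.** $u\in C^2[0,1]$, $u(0)u(1)\neq0$, and $u'\ne0$ at every zero of $u$.

Under A3, $u$ has finitely many zeros $\xi_1<\dots<\xi_k$. We call $(\xi_l,\xi_{l+1})$, $1\le l<k$, the *nodal intervals*. These are the intervals in (2).

Call a function $\rho$ *regular* if it is positive and continuous and $u/\rho$ is $C^2$. Its leading bias is $\kappa B_\rho$, where

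$$B_\rho=\rho\,(u/\rho)''.$$

For $\rho=g^\alpha$, this is the function $B_c(\cdot\,;\alpha,\theta_0)$ of MMU.

**Theorem 1.** *Assume A3. Then the minimum of $\int_0^1B_\rho^2$ over regular $\rho$ equals $F(u)$, and it is attained by some $\rho^*$. Moreover, $F(u)>0$ if and only if $k\ge2$.*

**Corollary 1.** *Assume A3. If $\int uf=\int xuf=0$, then $F(u)>0$.*

The two conditions are the population normal equations of any guide with a free intercept and slope fitted by least squares. The corollary holds because $k\le1$ would make either $u$ or $(x-\xi_1)u$ of constant sign.

To treat arbitrary multipliers we need the following lemma. For a nodal interval $I=(\xi,\xi')$, let $d(x)$ be the distance from $x$ to $\{\xi,\xi'\}$. Put $N=\{i:x_i\in I\}$ and $P=(W_{ij})_{i,j\in N}$, and define

$$\Gamma(x,t)=\frac{(\min(x,t)-\xi)(\xi'-\max(x,t))}{\xi'-\xi},\qquad \Gamma_n(i,j)=n\kappa f_j\sum_{r\ge1}(P^r)_{ij}.$$

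**Lemma 1.** *Assume A1–A3. With probability one, for every sequence $h\in H_n$, every $\delta>0$ and all large $n$:*

*(a) $\Gamma_n(i,j)\le2\Gamma(x_i,x_j)+C_1h$ for all $i,j\in N$, where $C_1$ is a constant;*

*(b) $\Gamma_n(i,j)\le(1+\delta)\Gamma(x_i,x_j)$ whenever $d_i,d_j\ge\delta$.*

The next theorem is our main result.

**Theorem 2.** *Assume A1–A3. There is a constant $C_0$, depending only on $u,f,\sigma^2$ and $K$, such that with probability one the following hold for every sequence $h\in H_n$.*

*(a) Every sequence of multipliers satisfies $\mathcal V_n(\rho)\ge(1-o(1))V_n$ and*

$$\liminf_{n\to\infty}\ \kappa^{-2}\,\mathcal B_n(\rho)\,\big(1+C_0e_n(\rho)\big)\ \ge\ F(u).$$

*(b) The multiplier $\rho^*$ satisfies $e_n(\rho^*)\to0$ and $\kappa^{-2}\mathcal B_n(\rho^*)\to F(u)$.*

*(c) If $nh^5\to\infty$, then for every $e>0$ there is a sequence of multipliers with*

$$\limsup e_n(\rho)\le e,\qquad \limsup\kappa^{-2}\mathcal B_n(\rho)\le\frac{F(u)}{1+e}.$$

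By (a) and (b), the bias constant can be lowered to $F(u)$ at no cost in variance, and no further. Part (c) shows that the factor involving $e_n$ cannot be dropped and has the right form. Very rough multipliers do pass below the floor, but they pay for it in variance. Since $\rho^*$ depends on $m$, it serves as a benchmark and is not a proposed estimator.

### 3.2. The Estimator $\hat m_\rho$

**Assumption A4.** $E\big(\max_i|\hat g_i-g_i|^2\mid X\big)=O(\ln(n)/n)$ almost surely.

This holds for least squares on finitely many linearly independent continuous functions. Indeed, the conditional variance of $\hat\theta$ is $O(1/n)$, and its squared conditional bias is $O(\ln(n)/n)$ by Hoeffding's inequality.

Let $R_n(\rho,h)=E(\|\hat m_\rho-m\|_n^2\mid X)$. Let $\mathcal M_\Lambda$ be the set of multipliers with $\rho_i/\rho_j\le\Lambda$ whenever $|x_i-x_j|\le h$.

**Theorem 3.** *Assume A1–A4 and $k\ge2$. With probability one:*

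*(a) for every fixed $\Lambda>1$,*

$$\lim_{n\to\infty}n^{4/5}\inf_{h\in H_n}\inf_{\rho\in\mathcal M_\Lambda}R_n(\rho,h)=\tfrac54\big(\sigma_K^4F(u)\big)^{1/5}\nu^{4/5};$$

*(b) with no restriction on the multiplier,*

$$\liminf_{n\to\infty}n^{4/5}\inf_{h\in H_n}\inf_{\rho\in(0,\infty)^n}R_n(\rho,h)>0.$$

The floor also applies to multipliers chosen from the same responses, provided they stay in a compact family.

**Theorem 4.** *Assume A1–A4, and let $h$ be nonrandom and of exact order $n^{-1/5}$. Let $\hat\rho$ be any statistic with values in a fixed compact set $\mathcal K\subset C^2[0,1]$ of positive functions. Then*

$$\|\hat m_{\hat\rho}-m\|_n^2\ \ge\ \kappa^2F(u)+\|W\varepsilon\|_n^2+o_p(n^{-4/5}).$$

The term $\|W\varepsilon\|_n^2$ has conditional mean $V_n$ and involves neither the guide nor the multiplier. Theorem 4 covers the estimator of MMU with any data-driven $\alpha$ in a bounded interval, when $\theta\mapsto m(\cdot\,;\theta)$ maps a compact parameter set continuously into the positive $C^2$ functions.

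### 3.3. Several Regressors

With $D$ regressors, a product kernel and a common bandwidth, the leading bias is $\kappa B_\rho$ with $B_\rho=\rho\,\Delta(u/\rho)$. Let $Q=[0,1]^D$, and let $F_D(u)$ be the infimum of $\int_QB_\rho^2$ over regular $\rho$. The next result concerns this leading term only.

**Theorem 5.** *Let $u$ be $C^2$ on a neighborhood of $Q$, with $\nabla u\ne0$ at every zero of $u$ in $Q$.*

*(a) If $D=2$ and some component of $\{u\neq0\}$ has its closure in the interior of $Q$, then $F_2(u)>0$.*

*(b) If $D\ge3$, then $F_D(u)=0$.*

## 4. EXAMPLES

The constant $F_I$ increases with $|u|$, so one exactly solved case gives bounds for others.

**Lemma 2.** *If $|u(x)|\ge A\sin(\pi(x-\xi)/\ell)$ on a nodal interval $I=(\xi,\xi+\ell)$, with $A>0$, then $F_I\ge A^2\pi^4/(2\ell^3)$. Equality holds if $|u|$ equals this sinusoid on $I$.*

In Examples 1 and 2 the design is uniform on $[0,1]$ and the guide is the least squares line. Then $\rho\equiv1$ gives the LL estimator, whose bias constant is $\int m''^2$.

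**Example 1.** Let $m(x)=\beta_0+\beta_1x+A\cos(2\pi rx)$, with $r$ a positive integer. The residual is the cosine term, which has $2r-1$ nodal intervals of length $1/(2r)$. Lemma 2 gives

$$F(u)=\Big(1-\frac1{2r}\Big)\int_0^1m''^2.$$

The best regular multiplier removes exactly the fraction $1/(2r)$ of the leading integrated squared bias.

**Example 2.** Let $m(x)=2+\sin2\pi x$, the first regression function simulated by MMU. The guide is $2-(6/\pi)(x-\frac12)$. With $t=2\pi(x-\frac12)$ and $\gamma=3/\pi^2$,

$$u=-\psi(t),\qquad \psi(t)=\sin t-\gamma t.$$

The zeros are $t=0,\pm t_0$, where $\sin(t_0)/t_0=\gamma$. Since $\sin(3\pi/4)/(3\pi/4)<0.301<\gamma$, we have $t_0<3\pi/4$.

Put $\omega=\pi/t_0$. The function $\psi'\sin\omega t-\omega\psi\cos\omega t$ vanishes at $0$ and $t_0$. Its derivative is

$$\Big(\omega^2-\frac{1}{1-\gamma t/\sin t}\Big)\psi(t)\sin\omega t,$$

and the first factor is decreasing on $(0,t_0)$. The function is therefore nonnegative there, so $\psi(t)/\sin\omega t$ increases from its limit $(1-\gamma)/\omega$ at zero. Apply Lemma 2 to both nodal intervals, with $A=(1-\gamma)/\omega$ and $\ell=t_0/(2\pi)$. Since $\int m''^2=8\pi^4$,

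$$\frac{F(u)}{\int m''^2}\ \ge\ \frac{\pi(1-\gamma)^2}{t_0}\ >\ 0.645 .$$

Thus no power $\alpha$, and no other regular multiplier, removes even 36% of the leading integrated squared bias. The risk in Theorem 3(a) exceeds 91% of the optimal LL risk, because $0.645^{1/5}>0.91$.

For this regression and guide at $n=400$, Table 2 of MMU reports a squared bias about 0.3% of that of LL, and a mean squared error about 66% of that of LL. Their experiment is finite-sample and uses a Gaussian kernel, so it lies outside Theorem 3. Theorem 1 does not involve the kernel, however. If their design interval is $[0,1]$, it shows that gains of this size cannot come from the leading bias term.

**Example 3.** The two analytical examples in Section 3.1 of MMU use the guide $\theta x$, which has no intercept. In both, $m(x)/x$ is strictly monotone on the design interval. The residual has a single zero, so $F(u)=0$. The large gains in those examples thus occur where the floor is absent.

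## 5. CONCLUSION

With one regressor and a residual with simple zeros, positive reweighting at unchanged variance can lower the LL bias constant to $F(u)$ and no further. A least squares guide with an intercept and a slope makes this floor positive, and in Examples 1 and 2 the floor is at least half of the LL constant. Going further at the same variance requires a different guide or a different smoother.

We have not determined the best constant $C_0$ in Theorem 2, the exact constant in Theorem 3(b), or the rates attainable with several regressors.

## 6. APPENDIX

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $h$, $\rho$ or $\delta$.

**Proof of Theorem 1.** Fix a nodal interval $I$. We may assume $u>0$ on $I$, and then $u\ge cd$ by A3. For $w\in H_0^1(I)$ we have $w^2\le d\int w'^2$, so

$$w^4/u^2\le C\Big(\int_I w'^2\Big)^2 \quad\text{on } I. \tag{4}$$

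Hence $F_I>0$. If $\rho$ is regular, $v=u/\rho$ vanishes at both ends of $I$, and

$$\int_Iv'^2=-\int_Ivv''=-\int_IB_\rho\frac{v^2}u\le\Big(\int_IB_\rho^2\Big)^{1/2}\Big(\int_I\frac{v^4}{u^2}\Big)^{1/2}.$$

So $\int_IB_\rho^2\ge F_I$. Summing over $I$ gives the lower bound.

For attainment, maximize $\int w^4/u^2$ over $w\in H_0^1(I)$ with $\int w'^2\le1$. A maximizing sequence has a subsequence that converges weakly and uniformly. By (4) and dominated convergence, the limit is a maximizer. We may take it nonnegative, and it has $\int w'^2=1$. Its Euler equation is

$$-w''=qw,\qquad q=F_I\,w^2/u^2 .$$

The right side is at most $Cd^{-1/2}$, which is integrable. So $w$ is $C^1$ on $\bar I$, concave, and positive on $I$, with nonzero slopes at both ends. It follows that $w/u$ and $q$ extend to positive continuous functions on $\bar I$, and that $w''$ is continuous and vanishes at both ends. Also $\int_Iq^2u^2=F_I$.

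Multiply these functions by nonzero constants so that the first has the sign of $u$ and the slopes match at common endpoints. Continue the result linearly on $[0,\xi_1]$ and $[\xi_k,1]$, and set $q=0$ there. This gives $v^*\in C^2[0,1]$ with simple zeros and the same sign as $u$. Then $\rho^*=u/v^*$ is regular, and

$$-v^{*\prime\prime}=qv^*,\qquad B_{\rho^*}=-qu,\qquad\int_0^1q^2u^2=F(u). \tag{5}$$

If $k=0$ or $k=1$, take $v^*=\pm1$ or $v^*=\pm(x-\xi_1)$, with $q=0$. ∎

**Properties of the design.** Split $[0,1]$ into $\lceil n^{1-\eta/2}\rceil$ equal cells. By Bernstein's inequality and the Borel–Cantelli lemma, with probability one every cell count is $1+o(1)$ times its mean, uniformly over the cells. Fix such a design.

The same property then holds for all subintervals of length at least any fixed multiple of $h$. Hence Riemann sums over the design converge uniformly for bounded equicontinuous integrands, both at scale $1$ and at scale $h$.

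Write $t_{ij}=(x_j-x_i)/h$ and $S_l=(nh)^{-1}\sum_jK(t_{ij})t_{ij}^l$. Then

$$W_{ij}=\frac{K(t_{ij})}{nh}\,\frac{S_2-S_1t_{ij}}{S_0S_2-S_1^2}.$$

Consequently, for all $i$ and $j$,

$$|W_{ij}|\le\frac C{nh}1\{|t_{ij}|<1\},\qquad\sum_jW_{ij}=1,\qquad\sum_jW_{ij}(x_j-x_i)=0. \tag{6}$$

Uniformly for $x_i\in[h,1-h]$,

$$W_{ij}=(1+o(1))\frac{K(t_{ij})}{nhf_i}\ge0,\qquad\sum_jW_{ij}(x_j-x_i)^2=(2+o(1))\kappa. \tag{7}$$

These give $V_n=(1+o(1))\nu/(nh)$.

**Proof of Lemma 1.** We show that for every $\delta>0$ there is $C_\delta$ such that, for large $n$,

$$\Gamma_n(i,j)\le(1+\delta)\Gamma(x_i,x_j)+C_\delta h\qquad(i,j\in N). \tag{8}$$

Part (a) is the case $\delta=1$. Part (b) follows from (8) with $\delta/2$, because $\Gamma(x_i,x_j)\ge\delta^2$ when $d_i,d_j\ge\delta$.

Let $K_M$ be the $M$-fold convolution of $K$. It is supported on $[-M,M]$, and it is symmetric and unimodal because convolution preserves this class (Wintner, 1938). Let $\hat K$ be the Fourier transform of $K$. Then $K_M(0)\le(2\pi)^{-1}\int|\hat K|^M\to0$ by dominated convergence. Put

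$$\varphi(t)=K_M\big((|t|-1)_+\big)+\delta'(M+2-|t|)_+ .$$

Choose $M\ge2$, and then $\delta'>0$, so that

$$\int\varphi=1+2K_M(0)+\delta'(M+2)^2<1+\delta.$$

If $|s|\le M$ and $|t-s|\le1$, then $\varphi(t)\ge K_M(s)+\delta'$.

By (7), for each fixed $r$ we have $\sum_iW_{li}K_r(t_{ji})=K_{r+1}(t_{jl})+o(1)$, uniformly in $l,j\in N$. Induction on $r$ gives, for large $n$,

$$nhf_j(P^M)_{lj}\le\big(K_M(t_{jl})+\delta'\big)1\{|t_{jl}|\le M\}\le\min_{|t-t_{jl}|\le1}\varphi(t). \tag{9}$$

Fix $j\in N$. Let $\tilde\Gamma$ be the Green function, defined like $\Gamma$, of the interval obtained by extending $I$ by $(M+2)h$ at each end. On that interval set

$$U(x)=\int\tilde\Gamma(x,t)\,\frac1h\,\varphi\Big(\frac{t-x_j}h\Big)dt .$$

Then $U\ge0$ and $U''(x)=-h^{-1}\varphi((x-x_j)/h)$. For $l\in N$, Taylor's theorem with (6), (7) and (9) gives

$$U_l-(PU)_l\ \ge\ U_l-\sum_{i}W_{li}U_i\ \ge\ (1-o(1))\,n\kappa f_j(P^M)_{lj}.$$

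Apply $P^r$ and sum over $r\ge0$. The left side telescopes, so

$$(1-o(1))\,n\kappa f_j\sum_{r\ge M}(P^r)_{ij}\le U_i\le\big(\Gamma(x_i,x_j)+CMh\big)\int\varphi .$$

The last step uses that $\Gamma$ is Lipschitz in its arguments and in the endpoints of the interval.

Finally, $P$ is substochastic, so $(P^r)_{ij}\le C/(nh)$ for all $r\ge1$. The terms with $r<M$ therefore add at most $CMh$ to $\Gamma_n(i,j)$. This proves (8). ∎

For $x_j$ in a nodal interval, we measure the roughness of the multiplier by

$$T_j^2=\frac1{nh}\sum_{l:\,|x_l-x_j|\le h/2}(\rho_l/\rho_j)^2 .$$

**Lemma 3.** *Uniformly over multipliers, $\mathcal V_n(\rho)\ge(1-o(1))V_n$. Moreover, for every set $J$ of indices of points in nodal intervals,*

$$\frac1n\sum_{j\in J}T_j^2\le C\Big(\frac{|J|}n+e_n(\rho)\Big)+o(1).$$

**Proof.** Put $r_{ij}=\rho_i/\rho_j$ and $\omega_{ij}=W_{ij}^2\sigma_j^2/(nf_i)$. Let $\bar\omega_{ij}=\min(\omega_{ij},\omega_{ji})$ if $x_i,x_j\in[h,1-h]$, and $\bar\omega_{ij}=0$ otherwise. By (6) and (7), $\sum\bar\omega_{ij}=(1-o(1))V_n$. By symmetry,

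$$\mathcal V_n(\rho)\ge\sum_{i,j}\bar\omega_{ij}r_{ij}^2=\sum_{i,j}\bar\omega_{ij}+\frac12\sum_{i,j}\bar\omega_{ij}\big(r_{ij}-r_{ij}^{-1}\big)^2 .$$

This proves the first claim, and bounds the last sum by $2(e_n+o(1))V_n$. The pairs that occur in $T_j$ have $\bar\omega_{lj}\ge cV_n/(n^2h)$. The second claim now follows from $r^2\le2+(r-r^{-1})^2$. ∎

**Lemma 4.** *Suppose $\mathcal B_n(\rho)\to0$. Fix a nodal interval $I$ and $\delta\in(0,1)$, and let $\mathcal B_I=n^{-1}\sum_{j\in N}b_j^2/f_j$. There are sets $J\subset N$ with $|J|/n\le C\delta+o(1)$ such that*

$$\kappa^2\le\mathcal B_I\Big(\frac{(1+\delta)^4}{F_I}+\frac Cn\sum_{j\in J}T_j^2+o(1)\Big).$$

**Proof.** We may assume $u>0$ on $I$.

*Step 1: an integral inequality.* Put $v_j=u_j/\rho_j$. For $j\in N$, put

$$s_j=(Pv)_j>0,\qquad a_j=(v_j/s_j-1)_+,\qquad\mu_j=\frac{a_j}{n\kappa f_j}.$$

For large $n$, $u\le0$ at all points outside $I$ within distance $h$ of it. By (7), $\sum_{l=1}^nW_{jl}v_l\le s_j$. Hence $b_j\le u_j(s_j/v_j-1)$, and so

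$$|b_j|\ge u_j\frac{a_j}{1+a_j}. \tag{10}$$

Since $v_j\le(1+a_j)s_j$, we have $s\le Ps+P(as)$ componentwise. By Lemma 1, $P^r\to0$ as $r\to\infty$. Iterating therefore gives

$$s_i\le\sum_{j\in N}\Gamma_n(i,j)\mu_js_j . \tag{11}$$

In particular, the $\mu_j$ are not all zero.

Let $J=\{j\in N:d_j<\delta\text{ or }a_j>\delta\}$ and $G=N\setminus J$. If $d_j\ge\delta$ and $a_j>\delta$, then $|b_j|\ge c\delta^2$ by (10). There are $o(n)$ such indices, because $\mathcal B_n\to0$. So $|J|/n\le C\delta+o(1)$.

Write $\mathcal B_I=\mathcal B_G+\mathcal B_J$ for the corresponding split. Put $Z_G^2=\sum_G\mu_js_j^2$ and $Z_J^2=\sum_J\mu_js_j^2$.

*Step 2: the set $G$.* Let $w\in H_0^1(I)$. By (10) and the Cauchy–Schwarz inequality,

$$\sum_G\mu_jw_j^2\le\frac{1+\delta}\kappa\,\mathcal B_G^{1/2}\Big(\frac1n\sum_{j\in N:\,d_j\ge\delta}\frac{w_j^4}{u_j^2f_j}\Big)^{1/2}\le\lambda_G\int_Iw'^2,$$

where

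$$\lambda_G=(1+\delta)\,\kappa^{-1}\,\mathcal B_G^{1/2}\big(F_I^{-1}+o(1)\big)^{1/2}.$$

The $o(1)$ is uniform in $w$, because the functions $w^4/(u^2f)$ with $\int w'^2=1$ are bounded and equicontinuous on $\{d\ge\delta\}$.

Now take $w=\sum_G\Gamma(\cdot,x_j)\mu_js_j$. Then $\int w'^2=\sum_G\mu_js_jw_j\le Z_G(\lambda_G\int w'^2)^{1/2}$. Therefore

$$\sum_{i,j\in G}\Gamma(x_i,x_j)\mu_is_i\mu_js_j=\int_Iw'^2\le\lambda_GZ_G^2 . \tag{12}$$

*Step 3: the set $J$.* The kernel $A=2\Gamma+C_1h$ is positive semidefinite, so

$$\sum_{i,j\in J}A(x_i,x_j)\mu_is_i\mu_js_j\le\lambda_JZ_J^2, \tag{13}$$

where

$$\lambda_J=\sum_JA(x_j,x_j)\mu_j\le\frac C{n\kappa}\sum_J(d_j+h)a_j .$$

For $j\in N$, let $L_j$ index the points at distance between $h/4$ and $h/2$ from $x_j$, on the side facing the midpoint of $I$. Then $L_j\subset N$ and $|L_j|\ge cnh$. Each $l\in L_j$ has $W_{jl}\ge c/(nh)$ and $u_l\ge c(d_j+h)$. By Jensen's inequality,

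$$s_j\ge\frac{c(d_j+h)}{|L_j|}\sum_{L_j}\frac1{\rho_l}\ge c(d_j+h)\Big(\frac1{|L_j|}\sum_{L_j}\rho_l^2\Big)^{-1/2}\ge\frac{c(d_j+h)}{\rho_jT_j}.$$

If $a_j>0$, it follows that $1+a_j=u_j/(\rho_js_j)\le Cu_jT_j/(d_j+h)$. With (10), this gives $(d_j+h)a_j\le C|b_j|T_j$ for every $j\in N$. Hence

$$\lambda_J\le C\kappa^{-1}\,\mathcal B_J^{1/2}\Big(\frac1n\sum_JT_j^2\Big)^{1/2}.$$

*Step 4: conclusion.* Multiply (11) by $\mu_is_i$ and sum over $i$. Use Lemma 1(b) on $G\times G$ and Lemma 1(a) elsewhere.

For large $n$ we have $A\le3\Gamma$ on $G\times G$. By the Cauchy–Schwarz inequality for $A$, with (12) and (13), each of the two mixed sums is at most $(3\lambda_G\lambda_J)^{1/2}Z_GZ_J$. Thus

$$
\begin{aligned}
Z_G^2+Z_J^2&\le(1+\delta)\lambda_GZ_G^2+2(3\lambda_G\lambda_J)^{1/2}Z_GZ_J+\lambda_JZ_J^2\\
&\le\Big(\sqrt{(1+\delta)\lambda_G}\,Z_G+\sqrt{3\lambda_J}\,Z_J\Big)^2\\
&\le\big((1+\delta)\lambda_G+3\lambda_J\big)\big(Z_G^2+Z_J^2\big).
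\end{aligned}
$$

So $1\le(1+\delta)\lambda_G+3\lambda_J$. Insert the expressions from Steps 2 and 3, and apply the Cauchy–Schwarz inequality to the pair $(\mathcal B_G^{1/2},\mathcal B_J^{1/2})$. ∎

**Proof of Theorem 2.** (a) The variance bound is in Lemma 3. For the bias bound we may assume that the lower limit is finite, and pass to a subsequence attaining it. Then $\mathcal B_n\to0$. Lemmas 3 and 4 give, for a suitable $C_0$ and every nodal interval,

$$\kappa^2F_I\le\mathcal B_I\big((1+\delta)^4+C_0\delta+C_0e_n+o(1)\big)\le\mathcal B_I(1+C_0e_n)\big((1+\delta)^4+C_0\delta+o(1)\big).$$

Sum over $I$, let $n\to\infty$, and then let $\delta\to0$.

(b) Let $\rho$ be regular. Expand $u/\rho$ to second order and use (6) and (7). Uniformly in $i$,

$$b_i=\kappa\big(B_\rho(x_i)+o(1)\big)\ \text{ if }x_i\in[h,1-h],\qquad b_i=O(\kappa)\ \text{ otherwise}. \tag{14}$$

So $\kappa^{-2}\mathcal B_n\to\int B_\rho^2$. By uniform continuity, $\rho_i/\rho_j\to1$ uniformly over $|x_i-x_j|\le h$. Hence $\mathcal V_n/V_n\to1$. Now take $\rho=\rho^*$.

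(c) We perturb $\rho^*$ at random and select a good outcome. Expectations here refer to this randomization only, and constants may depend on $e$.

Let $\vartheta=e/(1+e)$, and take $q$ from (5). Let the $\zeta_j$ be independent. If $q_j=0$, set $\zeta_j=0$. Otherwise set $\zeta_j=e/(\vartheta\kappa q_j)$ with probability $\vartheta^2\kappa^2q_j^2/e$, and $\zeta_j=0$ with the remaining probability. The nonzero values of $q$ lie between two positive constants, so

$$E\zeta_j=\vartheta\kappa q_j,\qquad E\zeta_j^2\le e,\qquad E\zeta_j^4\le C\kappa^{-2}.$$

Put $\rho_j=\rho_j^*/(1+\zeta_j)$ and $\beta_i=\rho_i^*\sum_jW_{ij}v_j^*(1+\zeta_j)-u_i$. Then $b_i=(\beta_i-\zeta_iu_i)/(1+\zeta_i)$ is a convex combination of $\beta_i$ and $-u_i$. Hence

$$b_i^2\le\beta_i^2+u_i^2\,1\{\zeta_i\ne0\}.$$

The function $qv^*=-v^{*\prime\prime}$ is continuous and vanishes near $0$ and $1$. So, uniformly in $i$,

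$$E\beta_i=-(1-\vartheta)\kappa q_iu_i+o(\kappa),\qquad V(\beta_i)\le\frac{C}{nh}=o(\kappa^2).$$

Therefore

$$\kappa^{-2}E\mathcal B_n\le\big((1-\vartheta)^2+\vartheta^2/e\big)F(u)+o(1)=\frac{F(u)}{1+e}+o(1).$$

Next, $\mathcal V_n/V_n\le(1+o(1))\sum_j\pi_j(1+\zeta_j)^2$, where the weights $\pi_j=\sum_i\omega_{ij}/V_n$ sum to one and are at most $C/n$. This sum has mean at most $1+e+o(1)$ and variance at most $C/(n\kappa^2)\to0$.

Fix $\delta>0$. By Chebyshev's inequality, $e_n\le e+\delta$ with probability tending to one. By Markov's inequality, $\kappa^{-2}\mathcal B_n\le F(u)/(1+e)+\delta$ with probability bounded away from zero. So for large $n$ some outcome has both properties. Let $\delta$ tend to zero slowly. ∎

**Proof of Theorem 3.** By (6) and the Cauchy–Schwarz inequality,

$$|\hat m_\rho(x_i)-\tilde m_\rho(x_i)|^2\le C\max_j|\hat g_j-g_j|^2\Big(1+nh\sum_jW_{ij}^2r_{ij}^2\Big).$$

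By A4 and Lemma 3, $E(\|\hat m_\rho-\tilde m_\rho\|_n^2\mid X)=O(h\ln n)\,\mathcal V_n(\rho)$. Minkowski's inequality then gives, uniformly over multipliers,

$$R_n(\rho,h)=(1+o(1))\big(\mathcal B_n(\rho)+\mathcal V_n(\rho)\big).$$

It suffices to prove the lower bounds along arbitrary sequences of bandwidths and multipliers.

(a) For $\rho\in\mathcal M_\Lambda$ we have $T_j^2\le C\Lambda^2$. Apply Lemma 4 as in the proof of Theorem 2(a), using this bound in place of Lemma 3. This gives $\liminf\kappa^{-2}\mathcal B_n\ge F(u)$. Hence

$$R_n\ge(1-o(1))\Big(\tfrac14\sigma_K^4h^4F(u)+\frac\nu{nh}\Big).$$

The bracket is least at $h^5=\nu/(n\sigma_K^4F(u))$, where it equals $n^{-4/5}$ times the stated constant. By Theorem 2(b), $\rho^*$ attains this value asymptotically, and $\rho^*\in\mathcal M_\Lambda$ for large $n$.

(b) By Theorem 2(a), eventually $\mathcal B_n\ge ch^4/(1+e_n)$ and $\mathcal V_n\ge c(1+e_n)/(nh)$. Therefore

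$$\mathcal B_n+\mathcal V_n\ge\mathcal B_n^{1/5}\mathcal V_n^{4/5}\ge cn^{-4/5}.\qquad ∎$$

**Proof of Theorem 4.** By compactness, (14) holds uniformly over $\rho\in\mathcal K$. So does the expansion

$$\rho_i/\rho_j=1+c_{1i}(x_j-x_i)+c_{2i}(x_j-x_i)^2+o(h^2)\qquad(|x_j-x_i|\le h),$$

with uniformly bounded coefficients.

For $l=1,2$, the vector with entries $\sum_jW_{ij}(x_j-x_i)^l\varepsilon_j$ has norm $O_p(h^l(nh)^{-1/2})$. The vector with entries $\sum_j|W_{ij}\varepsilon_j|$ has norm $O_p(1)$. None of these vectors involves $\rho$. Estimating the guide contributes $O_p((\ln(n)/n)^{1/2})$. Hence

$$\sup_{\rho\in\mathcal K}\|\hat m_\rho-m-\kappa B_\rho-W\varepsilon\|_n=o_p(n^{-2/5}).$$

For fixed $\rho$, the inner product $\langle B_\rho,W\varepsilon\rangle_n$ has conditional mean zero and variance $O(1/n)$. The set $\{B_\rho:\rho\in\mathcal K\}$ is compact in $C[0,1]$, and $\|W\varepsilon\|_n=O_p(n^{-2/5})$. Approximation by finite nets shows that the inner product is $o_p(n^{-2/5})$ uniformly in $\rho$.

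Also $\|B_\rho\|_n^2\to\int B_\rho^2\ge F(u)$ uniformly. Expanding the square completes the proof. ∎

**Proof of Theorem 5.** (a) Let $\Omega$ be the component, with $u>0$ on it. It is a bounded $C^2$ domain, and $u\ge c\operatorname{dist}(\cdot,\partial\Omega)$ there.

For regular $\rho$, both $v=u/\rho$ and $\phi=v^2/u=v/\rho$ vanish continuously on $\partial\Omega$. Hardy's inequality on bounded Lipschitz domains gives $\int_\Omega v^2/u^2\le C\int_\Omega|\nabla v|^2$. By the planar Sobolev inequality,

$$\|\phi\|_2\le C\|\nabla\phi\|_1\le C\int_\Omega\Big(\frac{|v||\nabla v|}u+\frac{v^2}{u^2}\Big)\le C\int_\Omega|\nabla v|^2 .$$

On the other hand, $\int_\Omega|\nabla v|^2=-\int_\Omega B_\rho\phi\le\|B_\rho\|_2\|\phi\|_2$. So $\|B_\rho\|_2\ge1/C$.

(b) If $u$ has no zero in $Q$, take $\rho=|u|$. Otherwise, take a slightly larger concentric closed cube $Q'$ on which the hypothesis still holds, and let $\Sigma$ be the zero set of $u$ in $Q'$. For positive $z$ write $Lz=\Delta(uz)/z=B_{1/z}$. If $z$ is a positive combination of several functions, then $Lz$ is pointwise a convex combination of their images under $L$.

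We construct $z$ so that $uz=\operatorname{sign}u$ outside a thin layer around $\Sigma$, while $Lz$ stays under control in the layer.

*Building blocks.* For $p\in\Sigma$ and $r\ge0$, put $s=(|x-p|^2+r^2)^{1/2}$. Differentiation gives

$$L(s^{-D})=\Delta u+2D\,\frac{u-\nabla u\cdot(x-p)}{s^2}-D(D+2)\frac{r^2u}{s^4}.$$

Since $u(p)=0$, Taylor's theorem gives

$$|L(s^{-D})|\le C+Cr^2/s^3\quad\text{on }Q'. \tag{15}$$

Let $c_D=\int_{\mathbb R^{D-1}}(1+|t|^2)^{-D/2}dt$. Off $\Sigma$, define

$$z_0(x)=\int_\Sigma|x-p|^{-D}\,\frac{dS(p)}{c_D|\nabla u(p)|}.$$

By (15) with $r=0$, $|Lz_0|\le C$.

*Behavior near $\Sigma$.* Let $x$ lie in a fixed cube strictly between $Q$ and $Q'$, at a small distance $d$ from its nearest point $p_0\in\Sigma$. In a neighborhood of $p_0$ of fixed size, $\Sigma$ is a graph over its tangent plane, of height $O(|t|^2)$ at the tangent coordinate $t$. There,

$$|x-p|^2=(|t|^2+d^2)\big(1+O(|t|+d)\big),\qquad\frac{dS(p)}{|\nabla u(p)|}=\frac{1+O(|t|)}{|\nabla u(p_0)|}\,dt .$$

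The rest of $\Sigma$ contributes $O(1)$. Integrating gives $z_0(x)=(d\,|\nabla u(p_0)|)^{-1}+O(\ln(1/d))$. Also $|u(x)|=d\,|\nabla u(p_0)|(1+O(d))$. So $\psi=uz_0-\operatorname{sign}u$ satisfies

$$|\psi|\le Cd\ln(1/d),\qquad|\Delta\psi|\le C/d,\qquad|\nabla\psi|\le C\ln(1/d). \tag{16}$$

The last bound follows from the first two, by the estimate $|\nabla\psi(x)|\le C(d^{-1}\sup|\psi|+d\sup|\Delta\psi|)$ on the ball of radius $d/2$ about $x$ (Gilbarg and Trudinger, 2001, Theorem 3.9).

*Cutting off.* Let $\chi=\chi_0(|u|/\tau)$, where $\tau$ is small and $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Put $\bar z=\chi z_0+(1-\chi)/|u|$.

On the shell $Q\cap\{\tau\le|u|\le2\tau\}$ we have $u\bar z=\operatorname{sign}u+\chi\psi$ and $\bar z\ge c/\tau$. By (16), $|L\bar z|\le C\ln(1/\tau)$ there.

Now replace $z_0$ by a finite Riemann sum

$$z_1=\sum_j\omega_js_j^{-D},\qquad s_j=(|x-p_j|^2+r^2)^{1/2},\qquad\omega_j>0,\quad p_j\in\Sigma .$$

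For a fine enough partition and all small $r>0$, $z_1$ is as close as we wish to $z_0$ in $C^2$ on the shell. The function $z=\chi z_1+(1-\chi)/|u|$ is positive and $C^2$ on $Q$, and it satisfies:

- $Lz=0$ where $|u|>2\tau$;
- $|Lz|\le C\ln(1/\tau)$ on the shell;
- $|Lz|\le C+C\sum_jr^2/s_j^3$ where $|u|<\tau$, by (15).

As $r\to0$, each $r^2/s_j^3$ tends to zero almost everywhere. It is dominated by $|x-p_j|^{-1}$, which is square integrable on $Q$ because $D\ge3$. The set $Q\cap\{|u|\le2\tau\}$ has volume $O(\tau)$. Hence $F_D(u)\le C\tau\ln^2(1/\tau)$. Let $\tau\to0$. ∎

**Proof of Lemma 2.** By monotonicity and scaling, it suffices to show that $F_I=\pi/2$ for $u(t)=\sin t$ on $I=(0,\pi)$. The choice $w=\sin t$ gives $F_I\le\pi/2$.

For the reverse inequality, by (4) and density we may take $w=z\sin t$ with $z\in C_c^\infty(0,\pi)$. Integration by parts gives

$$\int w'^2=\int(z'^2+z^2)\sin^2t\,dt,\qquad\int\frac{w^4}{u^2}=\int z^4\sin^2t\,dt .$$

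Regard $z$ as a function of the polar angle on the sphere $S^3$. Under the uniform probability measure, this angle has density $(2/\pi)\sin^2t$. For that measure, the sharp Sobolev inequality (Bidaut-Véron and Véron, 1991; Beckner, 1993) states that

$$\|z\|_4^2\le\tfrac23\|\nabla z\|_2^2+\|z\|_2^2 .$$

Hence $\big(\int w'^2\big)^2\ge(\pi/2)^2\|z\|_4^4=(\pi/2)\int w^4/u^2$. ∎
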